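# On the Number of Local Minima of a System of Bilinear Equations with Heavy-Tailed Inputs

Claude

*Autonomous unpublished manuscript*

Abstract— **The least squares problem for a system of bilinear equations is studied for i.i.d. inputs $a$ of zero mean and finite variance. The unknown vectors have comparable dimensions, of order $n\to\infty$, and their true values are spread over the coordinates. Without noise, $O(n)$ equations give a unique local minimum with high probability if and only if $t^3\mathbf P(|a|>t)\to0$. For a power tail of index $2<p<3$, the threshold moves to $n^{(4-p)/(p-2)}$ equations. There the number of local minima is $2^\Pi$, with $\Pi$ asymptotically Poisson of explicit mean. With i.i.d. noise of zero mean and finite variance, any input moment above the second places all local minima near the true value, using $O(n)$ equations.**

## I. INTRODUCTION

Many identification problems, among them that of the Hammerstein model, are linear in each of two parameter vectors $\mathbf x\in\mathbf R^m$ and $\mathbf y\in\mathbf R^n$. One observes $n\times m$ matrices $A(i)=(a_{jk}(i))$ and numbers

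$$d_i=\mathbf y^{*T}A(i)\mathbf x^*+v_i,\qquad i=1,\dots,N, \tag{I.1}$$

and minimizes

$$J_N(\mathbf x,\mathbf y)=\frac1N\sum_{i=1}^N\big(d_i-\mathbf y^TA(i)\mathbf x\big)^2. \tag{I.2}$$

Local minima with the same product $\mathbf y\mathbf x^T$ are counted as one.

Bai and Liu [2] showed that for i.i.d. inputs of zero mean and finite variance, the limit of $J_N$ as $N\to\infty$ has a single local minimum. We ask how many equations are needed before $J_N$ itself has this property.

The usual answers rest on the restricted isometry property [4], [5], [13], which holds for sub-Gaussian inputs with $N$ of order $m+n$. For such $N$ and $m\asymp n$, a single input entry destroys this property whenever the inputs have a power tail of index below six. McRae [9] recently showed that the upper isometry bound is needed only on the tangent space at the true value. He applied this to sub-Gaussian rank-one inputs, with $N$ of order $(m+n)\log(m+n)$. These results give sufficient conditions. In the other direction, unequal weights [10] and specially designed inputs [12] are known to create false minima.

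We find the exact condition on the input distribution, and describe what happens when it fails. The following is assumed throughout.

**(A1)** The $a_{jk}(i)$ are i.i.d. copies of a variable $a$ with $\mathbf Ea=0$ and $\mathbf Ea^2=1$. The $v_i$ are i.i.d., independent of the inputs, with zero mean and variance $\sigma_v^2<\infty$. Neither distribution depends on $n$.

**(A2)** For each $n$, a dimension $m$ and unit vectors $\mathbf x^*,\mathbf y^*$ are given such that, for a fixed $\mu$,

$$n\le m\le\mu n,\qquad n\sum_jy_j^{*4}\le\mu,\qquad m\sum_kx_k^{*4}\le\mu.$$

For $\mu>3$, the fourth-power bounds hold for all but a vanishing fraction of unit vectors.

Without noise, the critical moment turns out to be the third. Below it, each sufficiently large input entry allows a pair $(y_j,x_k)$ to take the wrong signs. At the threshold we show that there are no other false minima, which gives their exact number. The situation resembles that of the largest eigenvalue of a random matrix, where the critical moment is the fourth [8] and Poisson laws appear below it [1]. Exact uniqueness with noise, and true values violating (A2), are not settled here.

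"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Positive constants $C,c$ depend only on $\mu$ and the two distributions. The Euclidean and Frobenius norms are written $\|\cdot\|$, and $N\ge m$ throughout. Let

$$M=\mathbf y^*\mathbf x^{*T},\qquad \mathcal AH=N^{-1/2}\big(\langle A(i),H\rangle\big)_{i\le N}.$$

The tangent space at $\mathbf y\mathbf x^T\neq0$ is $\{\eta\mathbf x^T+\mathbf y\zeta^T\}$, and the one at $M$ is $\mathcal T$. A *position* is a triple $e=(i,j,k)$. Its entry $a_e=a_{jk}(i)$ has *size*

$$b_e=|a_e|\theta_{jk}/\sqrt N,\qquad \theta_{jk}=|y_j^*|+|x_k^*|+n^{-1/2}.$$

By (A2) and Hölder's inequality,

$$\max\theta_{jk}\le Cn^{-1/4},\qquad \sum_{j,k}\theta_{jk}^s\le Cn^{2-s/2}\quad(0<s\le4). \tag{I.3}$$

Section II gives the necessary and sufficient condition for uniqueness. Section III locates and counts the local minima for heavier tails. Section IV contains examples.

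## II. UNIQUENESS OF THE MINIMUM

We begin with a deterministic inequality. It is the rank-one case of [9, Lemmas 2.2 and 2.3], with a cruder constant.

*Lemma 2.1:* Let $M'=\mathbf y'\mathbf x'^T\ne0$ and $\xi=\mathbf d/\sqrt N-\mathcal AM'$, where $\mathbf d=(d_i)$. Let $(\mathbf x,\mathbf y)$ be a local minimum of $J_N$ and $D=\mathbf y\mathbf x^T-M'$. Then some $T$ in the tangent space at $M'$ satisfies $\|T\|^2\le5\|D\|^2$ and

$$6\|\mathcal AD\|^2\le\|\mathcal AT\|^2+\langle\xi,\mathcal A(10D-4T)\rangle. \tag{II.4}$$

*Proof:* If $\mathbf x=0$, then $(0,\mathbf y_1)$ is a local minimum for all $\mathbf y_1$ near $\mathbf y$. This forces $\sum d_iA(i)=0$, so $(0,0)$ is a minimum too. The case $\mathbf y=0$ is the same. After rescaling, we may therefore assume

$$\|\mathbf x\|=\|\mathbf y\|=\rho,\quad\|\mathbf x'\|=\|\mathbf y'\|=1,\quad s+t\ge0,$$

where $s=\mathbf y^T\mathbf y'$ and $t=\mathbf x^T\mathbf x'$. Put $\eta=\mathbf y-\mathbf y'$, $\zeta=\mathbf x-\mathbf x'$ and $T=\eta\mathbf x'^T+\mathbf y'\zeta^T$. Then

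$$(\mathbf y+h\eta)(\mathbf x+h\zeta)^T=\mathbf y\mathbf x^T+h(2D-T)+h^2(D-T).$$

With $r=\mathcal AD-\xi$ and $U=\mathcal A(2D-T)$, the optimality conditions at $h=0$ are $\langle r,U\rangle=0$ and $\|U\|^2\ge2\langle r,\mathcal AD\rangle$. Substituting them into the expansion of $\|\mathcal AT\|^2=\|2\mathcal AD-U\|^2$ gives (II.4).

With $z=(s+t)/2\in[0,\rho]$,

$$5\|D\|^2-\|T\|^2=5\rho^4-2\rho^2+1-12st+8z\ \ge\ 5\rho^4-2\rho^2+1-12z^2+8z.$$

The right side is concave in $z$. It is positive at $z=0$ and equals $(\rho-1)^2(5\rho^2+10\rho+1)$ at $z=\rho$. ■

A lower bound on $\mathcal A$ needs only a finite variance. The argument follows the small-ball method [7].

*Lemma 2.2:* For each $\delta>0$ there are $C_\delta,c_\delta>0$ such that, if $N\ge C_\delta n$, then w.h.p.

$$\frac1N\sum_{i\in I}\big(\langle A(i),H\rangle+tv_i\big)^2\ge(1-\delta)\big(\|H\|^2+t^2\sigma_v^2\big)$$

for all $H$ of rank at most two, all real $t$, and all $I$ with $|I|\ge(1-c_\delta)N$.

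*Proof:* Normalize $X=\langle A(1),H\rangle+tv_1$ to have variance one. Split each input entry and $v_1$ into a bounded centered part and a centered part of small variance. This writes $X$ as a term with uniformly bounded fourth moment plus a term of arbitrarily small variance. So the variables $X^2$ are uniformly integrable, and $\mathbf E\min(X^2,K)\ge1-\delta/2$ for some $K=K(\delta)$.

The events $\{X^2>s\}$ are defined by one polynomial inequality of degree four in $2(m+n)+2$ parameters. Their VC dimension is thus $O(n)$ [6]. By the VC and bounded differences inequalities [11], w.h.p. all their empirical frequencies are within $C\sqrt{n/N}$ of their probabilities. Integrating over $0\le s\le K$ bounds the left side below by $1-\delta/2-K(C\sqrt{n/N}+c_\delta)$. ■

For upper bounds, call an entry *large* if its size exceeds $\ell=(\log N)^{-3}$, and let $\mathcal L$ be the set of positions of the large entries. Replace each large entry by an independent sample conditioned not to be large. The resulting entries $a_e^\circ$ are independent of each other and of $\mathcal L$. Let $\mathcal A^\circ$ be their operator and $\bar A=\mathbf EA^\circ(1)$.

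Suppose $\mathbf E|a|^q<\infty$ for some $q\in(2,3]$. Then $|\mathbf Ea_e^\circ|\le C(\theta_{jk}/(\ell\sqrt N))^{q-1}$, and (I.3) gives

$$\|\bar A\|^2\le C(\ell^2N)^{1-q}n^{3-q}\to0,\qquad \mathbf E|\mathcal L|\le Cn\,\ell^{-q}(Nn)^{1-q/2}=o(n). \tag{II.5}$$

We use the following bound [3, Corollary 3.12 and Remark 3.13]. If an $N_1\times N_2$ matrix $\Gamma$ has independent centered entries, bounded by $b$ and of variance at most $s^2$, then

$$\mathbf P\big(\|\Gamma\|_{op}>Cs(\sqrt{N_1}+\sqrt{N_2})+t\big)\le(N_1+N_2)e^{-ct^2/b^2}. \tag{II.6}$$

*Lemma 2.3:* Assume $\mathbf E|a|^q<\infty$ for some $q>2$.

1) Let $\mathbf x',\mathbf y'$ be deterministic, of norm at least $1/2$, with $|x_k'|\le|x_k^*|$ and $|y_j'|\le|y_j^*|$. If $\delta>0$ and $N\ge C_\delta n$, then w.h.p. $\|\mathcal A^\circ T\|\le(1+\delta)\|T\|$ on the tangent space at $\mathbf y'\mathbf x'^T$. The probability bound is uniform in $\mathbf x',\mathbf y'$.

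2) If $N/n\to\infty$, then w.h.p. $\|\mathcal A^\circ\|_{op}=o(\sqrt n)$.

*Proof:* By (II.5), the mean contributes $o(1)$ to both norms. Fix $\epsilon>0$. Truncating at a large constant $K$, write $a_e^\circ-\mathbf Ea_e^\circ=a_e'+a_e''$ with both parts centered, where

$$|a_e'|\le2K,\quad\mathbf Ea_e'^2\le1+o(1),\quad|a_e''|\le2\ell\sqrt N/\theta_{jk},\quad\mathbf Ea_e''^2\le\epsilon^2.$$

The tangent space has dimension $O(n)$. By Bernstein's inequality and a net [11], the operator of $a'$ has norm at most $1+o(1)+C_K\sqrt{n/N}$ on it w.h.p.

For $a''$, write $T=\eta\mathbf x'^T+\mathbf y'\zeta^T$ with $\eta\perp\mathbf y'$, so that $\|\eta\|,\|\zeta\|\le2\|T\|$. The first term is mapped to $\Gamma\eta/\sqrt N$, where $\Gamma_{ij}=\sum_ka''_{jk}(i)x_k'$. These entries are independent, of variance at most $\epsilon^2$, with summands bounded by $2\ell\sqrt N$. Bernstein's inequality gives

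$$\mathbf P\big(|\Gamma_{ij}|>\sqrt N/\log N\big)\le2e^{-c\log^2N}.$$

Truncating at this level and recentering changes $\Gamma$ by $o(1)$ in norm w.h.p. Then (II.6) gives $\|\Gamma\|_{op}\le C\epsilon\sqrt N$ w.h.p. The second term of $T$ is handled in the same way. Choosing $\epsilon$ small and then $C_\delta$ large proves 1).

For 2), apply (II.6) to the $N\times mn$ matrix of centered entries, with $b=2\ell\sqrt{Nn}$ and $t=\sqrt{Nn}/\log N$. ■

*Lemma 2.4:* Assume $\mathbf P(|a|>t)\le Ct^{-p}$ for some $p\in(2,3]$, and that

$$\Lambda_0=n^{2-p/2}N^{1-p/2}$$

is bounded. Then w.h.p. no two positions of $\mathcal L$ share an index $i$, $j$ or $k$. On this event, any array supported on $\mathcal L$ with sizes at most $b$ defines an operator of norm at most $2b$ on $\mathcal T$, and at most $b\sqrt n$ on all matrices.

*Proof:* By (I.3), $\mathbf E|\mathcal L|\le C\ell^{-p}\Lambda_0=O(\log^9n)$. The expected number of large entries with one prescribed index is at most $C\ell^{-p}\Lambda_0n^{-1/4}$. So the expected number of pairs sharing an index tends to zero. The norm bounds follow from $\theta_{jk}\ge n^{-1/2}$ and $|T_{jk}|\le\theta_{jk}(|\eta_j|+|\zeta_k|)$, where $T=\eta\mathbf x^{*T}+\mathbf y^*\zeta^T$ and $\eta\perp\mathbf y^*$. ■

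We next show how false minima arise. By (A2) and the Paley–Zygmund and Markov inequalities, at least $cn^2$ pairs $(j,k)$ satisfy

$$c\le\sqrt n|y_j^*|\le C,\qquad c\le\sqrt n|x_k^*|\le C.$$

Call a position $e=(i,j,k)$ with such a pair *regular*, and define the following.

- $D_e$ is the change in $M$ when the signs of both $y_j^*$ and $x_k^*$ are reversed.
- $A^e$ is $A(i)$ with $a_e$ set to zero.
- $\Sigma_e$ is the sum of squares of all input entries other than $a_e$ with row index $j$ or column index $k$.

Put

$$W_e=n\|\mathcal AD_e\|^2+\frac{\Sigma_e}{Nn}+\frac{\|A^e\mathbf x^*\|^2+\|A^{eT}\mathbf y^*\|^2}{n}+\frac{\|A^e\|^2}{n^2}.$$

Since $(D_e)_{jk}=0$, the variable $W_e$ is independent of $a_e$. Also $\mathbf EW_e\le C_1$ for a constant $C_1\ge1$.

*Lemma 2.5:* Assume $\sigma_v=0$ and $\|\mathcal AH\|^2\ge\|H\|^2/2$ for all $H$ of rank at most two. Let $K,h\ge1$ with $Kh^4=o(n)$, and let $C_2$ be a sufficiently large constant. Suppose that $h$ regular positions satisfy

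$$W_e\le K,\qquad|a_e|>\tau:=C_2K^{3/2}h^4\sqrt{Nn}. \tag{II.7}$$

Then, for large $n$, $J_N$ has at least $2^h$ local minima.

*Proof:* Since $\Sigma_e\le KNn<\tau^2$, these positions have distinct row indices and distinct column indices. For a subset $F$ of them, reverse the corresponding signs in $\mathbf y^*$ and $\mathbf x^*$, and call the product $Z_F$.

The difference $Z_F-M$ is $\sum_{e\in F}D_e$ plus at most $h^2$ matrices with a single entry $4y_j^*x_{k'}^*$. Here $j$ and $k'$ come from different positions, so the bound on $\Sigma_e$ shows that $\mathcal A$ maps each such matrix to a vector of norm at most $C\sqrt{K/n}$. Thus every $Z_F$ lies in the compact set

$$\mathcal S=\{Z:\operatorname{rank}Z\le1,\ \|\mathcal A(Z-M)\|\le R/\sqrt n\},\qquad R=Ch^2\sqrt K.$$

For $Z\in\mathcal S$, the matrix $D=Z-M$ has norm at most $2R/\sqrt n=o(1)$. Write $Z=(\mathbf y^*+\eta)(\mathbf x^*+\zeta)^T$ with $\eta\perp\mathbf y^*$. Then $\eta$ is continuous in $Z$ and $\|\eta\|,\|\zeta\|\le2\|D\|$. At each of the $h$ positions,

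$$a_eD_{jk}=\sqrt N(\mathcal AD)_i-\eta^TA^e\mathbf x^*-\mathbf y^{*T}A^e\zeta-\eta^TA^e\zeta.$$

The right side has modulus at most $C\sqrt KR^2\sqrt{N/n}$. For $C_2$ large, this gives $|D_{jk}|<|M_{jk}|$, and hence $y_j^*+\eta_j\ne0$ throughout $\mathcal S$.

The signs of these $h$ coordinates split $\mathcal S$ into $2^h$ compact, relatively open sets, each containing one $Z_F$. The cost is larger outside $\mathcal S$ than inside. So a minimizer over any of these sets is a local minimum of $J_N$. ■

*Theorem 2.1:* Let (A1) and (A2) hold with $\sigma_v=0$. The following are equivalent.

1) $t^3\,\mathbf P(|a|>t)\to0$ as $t\to\infty$.

2) There is $C_0$ such that, for every sequence $N\ge C_0n$, w.h.p. $(\mathbf x^*,\mathbf y^*)$ is the only local minimum of $J_N$.

*Proof:* Assume 1). Lemma 2.3 applies, and so does Lemma 2.4 with $p=3$. By (I.3), the expected number of entries of size above a fixed $\epsilon$ is $o(1)\sqrt{n/N}$. Thus $\max b_e\to0$ in probability.

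The array defining $\mathcal A-\mathcal A^\circ$ is supported on $\mathcal L$, with sizes at most $2\max b_e$. Hence w.h.p. $\|\mathcal AT\|\le(1+2\delta)\|T\|$ on $\mathcal T$. By Lemma 2.2 and Lemma 2.1 with $M'=M$, every local minimum satisfies

$$6(1-\delta)\|D\|^2\le5(1+2\delta)^2\|D\|^2. \tag{II.8}$$

With $\delta=1/50$, this forces $D=0$.

Now suppose that 1) fails, so that $\mathbf P(|a|>t_l)\ge ct_l^{-3}$ for some $t_l\to\infty$. Take $N=C'n$, where $C'$ is any integer large enough for Lemma 2.2 with $\delta=1/2$. In (II.7) take $h=1$ and $K=4C_1$, so that $\tau=C_3n$ for a constant $C_3$.

Along $n=\lfloor t_l/C_3\rfloor$, the expected number of regular positions with $|a_e|>\tau$ is bounded away from zero. Restrict to a fixed subset of positions for which this expectation $\nu$ is at most one and still bounded away from zero. Such a position occurs with probability at least $1-e^{-\nu}\ge\nu/2$. By independence and Markov's inequality, one with $W_e>K$ occurs with probability at most $\nu/4$. Lemma 2.5 now gives two local minima with probability at least $\nu/4-o(1)$, so 2) fails. ■

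## III. HEAVIER TAILS

We now drop the condition of Theorem 2.1, and first show that the false minima stay near the true value.

### A. Location of the Local Minima

The upper bound on $\mathcal T$ may now fail by an unbounded factor. We therefore pass to a nearby tangent space on which the large entries have no effect. Let $\tilde{\mathbf y}$ and $\tilde{\mathbf x}$ be $\mathbf y^*$ and $\mathbf x^*$ with coordinates $j$ and $k$ set to zero for every $(i,j,k)\in\mathcal L$. By (A2) and (II.5),

$$\|\mathbf y^*-\tilde{\mathbf y}\|^2+\|\mathbf x^*-\tilde{\mathbf x}\|^2\le2\sqrt{\mu|\mathcal L|/n}\to0 \tag{III.9}$$

in probability, provided that $a$ has a finite moment of order above two.

*Theorem 3.1:* Let (A1) and (A2) hold, with $\mathbf E|a|^q<\infty$ for some $q>2$. For each $\epsilon>0$ there is $C_0$ such that, if $N\ge C_0n$, then w.h.p. all local minima of $J_N$ satisfy

$$\|\mathbf y\mathbf x^T-\mathbf y^*\mathbf x^{*T}\|\le\epsilon\sigma_v+o(1).$$

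*Proof:* Let $M'=\tilde{\mathbf y}\tilde{\mathbf x}^T$ and $\delta\le1/50$. Every matrix in the tangent space at $M'$ vanishes at $(j,k)$ whenever $(i,j,k)\in\mathcal L$. So $\mathcal A=\mathcal A^\circ$ on that space, and Lemma 2.3 applies conditionally on $\mathcal L$. With Lemma 2.2, the matrices of Lemma 2.1 satisfy

$$\|\mathcal AT\|^2\le\frac{5(1+\delta)^2}{1-\delta}\|\mathcal AD\|^2\le5.5\,\|\mathcal AD\|^2.$$

With $\mathbf v=(v_i)$, we have

$$\xi=\mathbf v/\sqrt N+(\mathcal A-\mathcal A^\circ)M+\mathcal A^\circ(M-M').$$

The second term has mean square at most $\max_e\mathbf E(a_e-a_e^\circ)^2+\|\bar A\|^2=o(1)$. Given $\mathcal L$, the third has mean square at most $C\|M-M'\|^2$. Both tend to zero in probability.

For the first term, $\|\mathbf v\|^2/N\le(1+\delta)\sigma_v^2$ w.h.p. Lemma 2.2 then gives, for all $t$ and all $H$ of rank at most two,

$$\|\mathcal AH\|^2+2t\langle\mathcal AH,\mathbf v/\sqrt N\rangle+2\delta\sigma_v^2t^2\ge0.$$

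Hence $|\langle\mathcal AH,\mathbf v/\sqrt N\rangle|\le\sqrt{2\delta}\,\sigma_v\|\mathcal AH\|$. Using this for $D$ and $T$ in (II.4) gives $\|\mathcal AD\|\le C\sqrt\delta\,\sigma_v+o(1)$. The result follows from Lemma 2.2 and (III.9), with $\delta$ small. ■

Uniqueness can be restored by discarding a vanishing fraction of the data.

*Corollary 3.1:* In the setting of Theorem 3.1, let $\sigma_v=0$ and $|y_j^*|,|x_k^*|\le n^{-1/2}\log n$ for all $j,k$. Delete each equation having an input entry of modulus above $\sqrt{Nn}/\log^5N$. If $N\ge C_0n$, then w.h.p. $(\mathbf x^*,\mathbf y^*)$ is the only local minimum of the remaining cost.

*Proof:* As in (II.5), $o(n)$ equations are deleted w.h.p., so Lemma 2.2 applies to the rest. These contain no large entry, so Lemma 2.3 bounds their operator on $\mathcal T$. Now (II.8) holds. ■

### B. A Single Large Entry

The effect of one entry will be described by

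$$\phi(s,t)=(s-\alpha)^2+(t-\beta)^2+(st-\alpha\beta)^2.$$

Let $g=g(\alpha,\beta)$ be the unique nonnegative root of

$$256g^4+256(\alpha^2+\beta^2)g^3+288\alpha^2\beta^2g^2=27\alpha^4\beta^4. \tag{III.10}$$

The function $g$ is continuous, homogeneous of degree two, and nondecreasing in $|\alpha|$ and $|\beta|$. Since $g(\alpha,\alpha)=\alpha^2/4$,

$$\min(\alpha^2,\beta^2)\le4g(\alpha,\beta)\le\max(\alpha^2,\beta^2). \tag{III.11}$$

*Lemma 3.1:* If $g<1$, the only critical point of $\phi$ is the minimum $(\alpha,\beta)$. If $g>1$, the critical points are two local minima and one saddle. In both cases they are nondegenerate.

*Proof:* The function $\phi$ is a strictly convex quadratic in $t$. Eliminating $t$ leaves $f(s)=(s-\alpha)^2\big(1+\beta^2/(1+s^2)\big)$, and

$$f'(s)=\frac{2(s-\alpha)\psi(s)}{(1+s^2)^2},\qquad\psi(s)=(1+s^2)^2+\beta^2(1+\alpha s).$$

The case $\beta=0$ is clear. Otherwise $\psi$ is a strictly convex quartic with $\psi(\alpha)>0$ and discriminant

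$$\beta^4\big[256(1+\alpha^2+\beta^2)+288\alpha^2\beta^2-27\alpha^4\beta^4\big].$$

If $g<1$, the discriminant is positive. Convexity excludes four real roots, so there are none. If $g>1$, it is negative and $\psi$ has exactly two real roots, both simple. Then $f'$ has three simple zeros, and they are two minima and one maximum because $f\to\infty$ at both ends. ■

### C. Number of Local Minima

Assume now that

$$\mathbf P(|a|>t)\sim c_0t^{-p}\quad(t\to\infty),\qquad c_0>0,\quad2<p<3. \tag{III.12}$$

With $g_{jk}=g(y_j^*,x_k^*)$, define

$$\Pi=\#\{(i,j,k):a_{jk}(i)^2g_{jk}>N\},\qquad\Lambda=c_0N^{1-p/2}\sum_{j,k}g_{jk}^{p/2}.$$

By (I.3), (III.11) and the count of regular positions, $\Lambda\asymp\Lambda_0$. So $\Lambda$ is of order one exactly when $N\asymp n^{(4-p)/(p-2)}$.

*Theorem 3.2:* Let (A1), (A2) and (III.12) hold with $\sigma_v=0$, and let $N\ge C_0n$ for a sufficiently large constant $C_0$.

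1) If $\Lambda\to\lambda<\infty$, then w.h.p. $J_N$ has exactly $2^\Pi$ local minima, and $\Pi$ converges in distribution to a Poisson variable of mean $\lambda$. In particular, the probability of a unique local minimum tends to $e^{-\lambda}$.

2) If $\Lambda\to\infty$, then w.h.p. $J_N$ has at least $2^{\lfloor\Lambda^{1/20}\rfloor}$ local minima.

*Proof:* We start with 2). Take $K=h=\lfloor\Lambda^{1/20}\rfloor$. Since $\Lambda\le Cn$, we have $Kh^4=o(n)$. The expected number of regular positions with $|a_e|>\tau$ is at least $c\Lambda h^{-11p/2}\ge ch^{7/2}$. Restrict to a fixed subset for which it lies in $[2h,2h+1]$. By Chebyshev's inequality, w.h.p. at least $3h/2$ such positions occur. The expected number of them with $W_e>K$ is $O(1)$. So Lemmas 2.2 and 2.5 give the claim.

For 1), $\Pi$ is a sum of independent indicators whose means tend to zero uniformly and add up to $(1+o(1))\Lambda$. This gives the Poisson limit. We count the minima in four steps.

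*Step 1: The large entries.* We work on the event of Lemma 2.4. For $e=(i,j,k)\in\mathcal L$, put

$$\alpha_e=\frac{a_ey_j^*}{\sqrt N},\qquad\beta_e=\frac{a_ex_k^*}{\sqrt N},\qquad\gamma_e=\frac{a_e}{\sqrt{Nn}},$$

so that $|\alpha_e|+|\beta_e|+|\gamma_e|=b_e$. Call $e$ *dominant* if $b_e>1$. By (III.11), $\Pi$ is the number of dominant positions with $g(\alpha_e,\beta_e)>1$.

Fix a large $B$. By (I.3) and (III.12):

- the expected number of entries of size above $B$ is at most $CB^{-p}$;
- the expected sum of $\sqrt n\,\theta_{jk}$ over dominant positions is at most $C$, since $p+1\le4$;
- the expected number of positions with $|a_e^2g_{jk}/N-1|<1/B$ is at most $C/B+o(1)$.

Hence, with probability at least $1-C/B-o(1)$, all sizes are at most $B$, there are at most $B$ dominant positions, and each of these satisfies

$$|\gamma_e|\ge1/B,\qquad|g(\alpha_e,\beta_e)-1|\ge1/B. \tag{III.13}$$

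It suffices to prove the count w.h.p. on this event and then let $B\to\infty$.

Let $\mathcal A^0$ be $\mathcal A$ with the large entries set to zero. Split it as $(\mathcal B,\mathcal R)$, where $\mathcal R$ consists of the equations that contained a large entry. Since $\Lambda$ is bounded and $p<3$, we have $N/n\to\infty$. Lemmas 2.2–2.4 therefore give w.h.p.

$$\begin{aligned}\|\mathcal BH\|&\ge(1-o(1))\|H\|&&(\operatorname{rank}H\le2),\\ \|\mathcal A^0T\|&\le(1+o(1))\|T\|&&(T\in\mathcal T),\\ \|\mathcal A^0\|_{op}&=o(\sqrt n).\end{aligned} \tag{III.14}$$

The first two bounds imply $\|\mathcal RT\|=o(1)\|T\|$ on $\mathcal T$.

*Step 2: Local coordinates.* Write

$$\mathbf y=\mathbf y^*+\eta/\sqrt n,\qquad\mathbf x=\mathbf x^*+\zeta/\sqrt n,\qquad\omega=(\eta,\zeta),\quad\eta\perp\tilde{\mathbf y}.$$

This is a chart of the rank-one matrices near $M$. By Theorem 3.1, all local minima lie in a region $R:=\|\omega\|=o(\sqrt n)$. The constraint $\eta\perp\tilde{\mathbf y}$ leaves the coordinates $\eta_j,\zeta_k$ of every $e\in\mathcal L$ free. Put

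$$T=\eta\mathbf x^{*T}+\mathbf y^*\zeta^T,\qquad D=\sqrt n(\mathbf y\mathbf x^T-M)=T+\eta\zeta^T/\sqrt n.$$

By (III.9), both $\|T\|$ and $\|D\|$ equal $(1+o(1))R$ in this region. The rescaled cost is

$$G(\omega)=nJ_N=\|\mathcal BD\|^2+\sum_{e\in\mathcal L}r_e^2,$$

where

$$r_e=\rho_e+(\mathcal RD)_e,\qquad\rho_e=L_e+\gamma_e\eta_j\zeta_k,\qquad L_e=\beta_e\eta_j+\alpha_e\zeta_k.$$

*Step 3: The critical points in this region have bounded $R$.* At a critical point, differentiating in the direction $\omega$ gives $\langle\mathcal AD,\mathcal A(2D-T)\rangle=0$. One consequence is

$$\|\mathcal AD\|\le\tfrac12\|\mathcal AT\|\le C_BR.$$

Separating the two groups of equations in the same identity gives

$$2\|\mathcal BD\|^2-\langle\mathcal BD,\mathcal BT\rangle=\sum_e(r_eL_e-2r_e^2)+\langle r,\mathcal RT\rangle.$$

By (III.14), it follows that

$$(1-o(1))R^2\le\sum_e(r_eL_e-2r_e^2). \tag{III.15}$$

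A nondominant position contributes at most $L_e^2/8\le(\eta_j^2+\zeta_k^2)/8$. Together these contribute at most $R^2/8$.

For a dominant position, let $s_e=\alpha_e+\gamma_e\eta_j$ and $t_e=\beta_e+\gamma_e\zeta_k$. No other large entry has row index $j$, so the equation $\partial G/\partial\eta_j=0$ reads

$$r_et_e=-\big\langle\mathcal AD,\ \mathcal A^0(\mathbf e_j\mathbf x^{*T}+\mathbf e_j\zeta^T/\sqrt n)\big\rangle,$$

where $\mathbf e_j$ is the $j$th coordinate vector. By (III.14), $|r_et_e|\le C_BR+o(1)R^2$. The equation for $\zeta_k$ gives the same bound for $|r_es_e|$. By (III.13), $|L_e|\le B^2(|s_e|+|t_e|+B)$, so

$$|r_eL_e|\le C_BR+o(1)R^2.$$

Summing over the dominant positions in (III.15) gives $(7/8-o(1))R^2\le C_BR$. Thus $R$ is bounded by a constant depending on $B$.

*Step 4: Comparison with a separable cost.* Let

$$G_0(\omega)=\|\omega\|^2+\sum_{e\in\mathcal L}\rho_e^2.$$

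By (III.14), $G-G_0\to0$ uniformly on every ball of fixed radius. This difference is a polynomial of degree at most four. Restricting it to lines shows that its gradient and Hessian also tend to zero in norm, uniformly on such balls and regardless of the dimension.

Let $\omega'$ be $\omega$ with the coordinates of the dominant positions removed. Then

$$G_0=G_1(\omega')+\sum_{e\text{ dominant}}\gamma_e^{-2}\phi_e(s_e,t_e),$$

where $\phi_e$ is $\phi$ with parameters $\alpha_e,\beta_e$, and $G_1$ collects the other terms. We have $\nabla^2G_1(0)\ge2I$ and

$$\langle\nabla G_1,\omega'\rangle=2\|\omega'\|^2+2\sum_{e\text{ nondominant}}\rho_e(2\rho_e-L_e)\ge\tfrac74\|\omega'\|^2.$$

By Lemma 3.1, $G_0$ therefore has $3^\Pi$ critical points, of which $2^\Pi$ are local minima.

The parameters of the dominant positions range over a compact set on which (III.13) holds. So the critical points lie in a fixed ball, and their Hessians have uniformly bounded inverses. On any fixed ball, the third derivatives of $G_0$ are uniformly bounded. On such a ball, $\|\nabla G_0\|$ is also uniformly bounded below at any fixed distance from the critical points.

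Take a ball large enough to contain in its interior both these points and the region of Step 3. By the inverse function theorem, for large $n$, $G$ has exactly one critical point near each critical point of $G_0$. It is nondegenerate and has the same index, and there are no others in the ball. Hence $J_N$ has exactly $2^\Pi$ local minima. ■

## IV. EXAMPLES

The examples below are computed from the preceding results. Let $\sigma_v=0$ and $m=n$, and let all coordinates of $\mathbf x^*$ and $\mathbf y^*$ equal $n^{-1/2}$.

*Example 1:* Here $g_{jk}=1/(4n)$. In the setting of Theorem 3.2, part 1), an input entry doubles the number of local minima exactly when its modulus exceeds $2\sqrt{Nn}$. For $\alpha=\beta>2$, the two additional critical points of $\phi$ are

$$s=t=\tfrac12\big(-\alpha\pm\sqrt{\alpha^2-4}\big).$$

An entry equal to $2.5\sqrt{Nn}$ has $\alpha=2.5$, and the additional minimum is at $s=t=-2$. To first order, the false estimate has $y_j=-0.8\,y_j^*$ and $x_k=-0.8\,x_k^*$. It is close to the true value in norm, but both coefficients have the wrong sign. It is also a fixed point of the normalized iterative algorithm of [2].

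*Example 2:* Under (III.12),

$$\Lambda=c_0\,2^{-p}\,n^{2-p/2}N^{1-p/2}.$$

Table I shows the number of equations at which the local minimum becomes unique. The first column comes from Theorem 2.1.

TABLE I

ORDER OF THE NUMBER OF EQUATIONS NEEDED FOR UNIQUENESS

| Tail index $p$ | $>3$ | $2.8$ | $8/3$ | $2.5$ | $2.2$ |
|---|---|---|---|---|---|
| Order of $N$ | $n$ | $n^{3/2}$ | $n^2$ | $n^3$ | $n^9$ |

The exponent is unbounded as $p$ decreases to two. So no fixed power of $n$ is enough for all the input distributions covered by the limiting result of [2].

If $a$ has a density, the over-parametrization method of [2] returns the true value almost surely once $N\ge n^2$. For $p=2.5$ and $n^2\le N=o(n^3)$, that method is exact, while the number of local minima of $J_N$ tends to infinity in probability.
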